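# Almost sure convergence and divergence of principal component expansions of periodically correlated functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodically correlated functional time series with summable autocovariances can be recovered in mean square from its dynamic principal component scores. We study how far this inversion formula can be strengthened to almost sure convergence. For every period, we construct a periodic moving average of order one, with finite variance, simple eigenvalues and filters of finite length, whose reconstructions are almost surely unbounded at every time point. In the positive direction, we prove a maximal inequality whose constant does not depend on the number of components. It gives almost sure inversion, with no assumption on eigenvalue decay, for linear processes whose innovations have a finite $x^2\log^2x$ moment. It does the same for Bernoulli shifts with more than two moments and approximation rate $(\log k)^{-\beta}$, $\beta>1$. Our examples show that neither logarithmic exponent can be lowered, and that the exponent in the Rademacher–Menshov condition on the eigenvalues cannot be lowered either.

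## 1 Introduction

Principal component analysis is the main tool for reducing the dimension of functional data. For dependent curves, Panaretos and Tavakoli (2013) and Hörmann, Kidziński and Hallin (2015) developed a dynamic version of it, following Brillinger (1975). Kidziński, Kokoszka and Mohammadi Jouzdani (2018), abbreviated KKM below, extended this version to periodically correlated (PC) series. Their inversion formula states that the curve $X_t^{(p)}$ reconstructed from $p$ scores per time point tends to $X_t$ in mean square. Later extensions of the dynamic expansion, e.g. van Delft and Eichler (2020) and Guo, Tan and Huang (2026), also work in mean square.

The static Karhunen–Loève expansion has a stronger property. By Parseval's identity it converges for each observed curve, and adding a component never increases the error. Dynamic components are orthogonal only on average, so this argument is lost. The objective of this paper is to determine when the inversion formula holds on the observed sample path. We are not aware of earlier work on this question, even for stationary series. Houdré and Lacey (1996) studied almost sure convergence of series of stationary variables, but their sums run over lags rather than components.

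The only general tool we know is the Rademacher–Menshov theorem; see Kashin and Saakyan (1989), and Chen, Duong and Yan (2022) for spectral sums. It gives almost sure inversion if $\sum_p\nu_p\log^2p<\infty$, where $\nu_p$ is the variance explained by the $p$th component. We show that this condition can be replaced by a logarithmic moment condition for linear processes, or by a logarithmic dependence condition for Bernoulli shifts with more than two moments. We then show that inversion can fail if the logarithmic exponent in any of the three conditions is lowered. Gaps by powers of $\log\log$ remain between the positive and negative results.

Classical divergent orthogonal series do not directly give such examples. Here the expansion and the order of its terms are dictated by the covariances of the series being expanded. The closest results concern rearranged Fourier series:

- Körner (1996) and Nielsen (2026) obtained divergence when the terms are ordered by size.
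- Karagulyan (2020) found orderings of $N$ exponentials whose maximal partial sum operator has strong norm of order $\log N$, and weak norm of order at least $\sqrt{\log N}$.
- Lewko (2026) gave a logarithmic $L^2$ lower bound for a rearranged Walsh system.

We need a variant with equal coefficients and with large partial sums on a fixed fraction of the group. We prove one as an auxiliary step, and then realize it as the principal component expansion of a moving average.

Section 2 fixes the notation and Section 3 states the results. Section 4 builds the finite dimensional objects used in the examples. The theorems are proven in Section 5.

## 2 Notation and preliminaries

Let $\mathcal H=L^2([0,1])$, over the reals. We write $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{\mathcal S}$ for the operator and Hilbert–Schmidt norms, $f\otimes g=\langle\cdot,g\rangle f$, and $\operatorname{Log}x=\log(e+x)$. The letters $c,C$ denote positive constants which may change from line to line.

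A mean zero, square integrable, $\mathcal H$-valued series $X$ is $T$-PC if $T$ is the smallest positive integer such that $\mathrm{Cov}(X_{t+T},X_{s+T})=\mathrm{Cov}(X_t,X_s)$ for all $s,t$. Its *cycles* $\underline X_s=(X_{sT},\dots,X_{sT+T-1})'$ form a weakly stationary series in $\mathcal H^T$. As in KKM, we assume throughout that $C_h=\mathrm{Cov}(\underline X_h,\underline X_0)$ satisfies
$$\sum_{h\in\mathbb Z}\|C_h\|_{\mathcal S}<\infty. \tag{2.1}$$
The spectral density operator is then
$$\mathcal F_\theta=\frac1{2\pi}\sum_hC_he^{-ih\theta}=\sum_{m\ge1}\lambda_{\theta,m}\,\varphi_{\theta,m}\otimes\varphi_{\theta,m},\qquad \lambda_{\theta,1}\ge\lambda_{\theta,2}\ge\cdots,$$
with orthonormal eigenfunctions chosen measurable and Hermitian in $\theta$.

Let $P_p$ be the filter with frequency response $\sum_{m\le pT}\varphi_{\theta,m}\otimes\varphi_{\theta,m}$. On $\ell^2(\mathbb Z;\mathcal H^T)$, the $P_p$ are increasing orthogonal projections which commute with the backward shift $B$. The reconstruction of KKM from $p$ scores per time point, which they write as $\sum_{m\le p}X_{t,m}$, is the series $X^{(p)}$ with cycles $P_p\underline X$.

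If the filter coefficients are not summable, we define $P_pW$ as the mean square limit of the outputs of the Fejér means of the filter. This limit exists for every weakly stationary $W$ with a spectral density. The Fejér means are finite filters of norm at most one, they converge strongly to $P_p$, and they do not increase the variance of any weakly stationary series.

The increments $\underline X^{(p)}_0-\underline X_0^{(p-1)}$ are uncorrelated, and their second moments are
$$\nu_p=\sum_{(p-1)T<m\le pT}\int_{-\pi}^{\pi}\lambda_{\theta,m}\,d\theta .$$
Mean square inversion is the identity $E\|\underline X_0-\underline X_0^{(p)}\|^2=\sum_{q>p}\nu_q$.

**Definition 2.1.** A $T$-PC series satisfying (2.1) is *regular* if its eigenvalues $\lambda_{\theta,m}$ are positive, simple and independent of $\theta$, and each $\varphi_{\theta,m}$ can be chosen as a trigonometric polynomial in $\theta$.

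For a regular series the reconstructions are unique, and each score is a finite sum. All assumptions of the inversion theorem of KKM therefore hold.

## 3 Almost sure inversion and its limits

We first consider series with uncorrelated cycles, which show the difficulty in its simplest form. In this case $P_p$ projects each cycle as a whole, so the norm of a reconstructed cycle increases with $p$. Within the cycle, however, the projection can move mass between curves. Different curves can then be overestimated at different values of $p$.

**Theorem 3.1** (Overshoot within a cycle).

(a) *Suppose the cycles are uncorrelated and the eigenfunctions are chosen independent of $\theta$. Then, for every realization,*
$$\sum_{t=0}^{T-1}\sup_p\|X_t^{(p)}\|^2\le(1+\log_2T)^2\sum_{t=0}^{T-1}\|X_t\|^2 .$$

(b) *For infinitely many $T$ there is a regular $T$-PC series with iid cycles and $\|X_t\|\le1$ such that, in every cycle, at least $T/96$ time points satisfy*
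$$\sup_p\|X_t^{(p)}\|\ge c\,\frac{\log T}{\log\log T}.$$
*The constant $c$ is absolute.*

For $T=1$, part (a) is Bessel's inequality. For general series, mass can be moved over arbitrarily long distances. The next theorem controls this effect for sums of independent pieces.

**Theorem 3.2** (Maximal inequality). *Let $\mathbb H$ be a separable Hilbert space and let $0=P_0\le P_1\le\cdots$ be any orthogonal projections on $\ell^2(\mathbb Z;\mathbb H)$. Let $\xi_l$, $l\in\mathbb Z$, be iid mean zero elements of $\ell^2(\mathbb Z;\mathbb H)$ with $E\|\xi_0\|^2\operatorname{Log}^2\|\xi_0\|<\infty$. For an integer $N\ge1$, put*
$$W_s(p)=\sum_{l\in\mathbb Z}(P_p\xi_l)_{s-lN}.$$
*There is an absolute constant $C$ such that, for every $a>0$,*
$$\sum_{s=0}^{N-1}E\sup_p\|W_s(p)\|^2\le C\Big\{E\big[\|\xi_0\|^2\operatorname{Log}^2(\|\xi_0\|/a)\big]+Na^2\Big\}. \tag{3.1}$$
*Moreover, each $W_s(p)$ converges almost surely as $p\to\infty$.*

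The logarithm of the number of terms, which appears in the Rademacher–Menshov inequality, is thus replaced by the logarithm of the size of one piece. We consider three alternative conditions.

**Condition 3.1.** $\sum_p\nu_p\operatorname{Log}^2p<\infty$.

**Condition 3.2.** $\underline X_s=\sum_{j\in\mathbb Z}\Psi_j\varepsilon_{s-j}$, where the $\varepsilon_s$ are iid mean zero elements of a separable Hilbert space, $\sum_j\|\Psi_j\|_{\mathcal L}^2<\infty$, and $E\|\varepsilon_0\|^2\operatorname{Log}^2\|\varepsilon_0\|<\infty$.

The cycles form a *Bernoulli shift* if $\underline X_s=g((\varepsilon_{s+j})_{j\in\mathbb Z})$ for iid $\varepsilon_s$ and a measurable $g$. In this case we set
$$\delta_k^2=E\big\|\underline X_0-E(\underline X_0\mid\varepsilon_{-k},\dots,\varepsilon_k)\big\|^2 .$$

**Condition 3.3.** The cycles form a Bernoulli shift, $E\|\underline X_0\|^{2+\eta}<\infty$ for some $\eta>0$, and $\sum_k\delta_k/k<\infty$.

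Condition 3.3 covers the $L^q$-$m$-approximable series of Hörmann and Kokoszka (2010) with $q>2$, because these satisfy $\sum_k\delta_k<\infty$.

**Theorem 3.3** (Almost sure inversion). *Let $X$ be a mean zero $T$-PC series satisfying (2.1) and any one of Conditions 3.1–3.3. Then, almost surely, $\|X_t^{(p)}-X_t\|\to0$ for every $t$.*

Under Condition 3.1 this is the classical theorem, included for comparison. The next two theorems show how little the conditions can be relaxed.

**Theorem 3.4** (Divergence for a moving average). *Let $T\ge1$ and $\epsilon\in(0,1)$. Let $w:[0,\infty)\to[1,\infty)$ be nondecreasing, with*
$$w(x)=o\big((\log x/\log\log x)^2\big),\qquad x\to\infty .$$
*There is a regular $T$-PC series*
$$X_t=D_t(\varepsilon_t+\Theta\varepsilon_{t-1}),$$
*with iid mean zero $\varepsilon_t\in\mathcal H$, $\|\Theta\|_{\mathcal S}\le\epsilon$ and $T$-periodic diagonal operators $I\le D_t\le2I$, such that*
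$$\sum_p\nu_pw(p)<\infty,\qquad E\|\varepsilon_0\|^2w(\|\varepsilon_0\|)<\infty,$$
*and, almost surely, $\sup_p\|X_t^{(p)}\|=\infty$ for every $t$.*

**Theorem 3.5** (Divergence for bounded curves). *For every $T\ge1$ there is a regular $T$-PC series with $\|X_t\|\le1$ whose cycles form a Bernoulli shift with*
$$\delta_k=O\big((\log\log k)^2/\log k\big),$$
*and such that, almost surely, $\sup_p\|X_t^{(p)}\|=\infty$ for every $t$.*

For illustration, the table gives the consequences on the scale of powers of the logarithm. They hold for every period, including $T=1$.

| Assumption, in addition to (2.1) | Inversion holds a.s. | Inversion can fail a.s. |
|---|---|---|
| $\sum_p\nu_p\operatorname{Log}^\beta p<\infty$ | $\beta\ge2$ | $\beta<2$ |
| Linear as in Condition 3.2, with a finite $x^2\operatorname{Log}^\beta x$ moment | $\beta\ge2$ | $\beta<2$ |
| Bounded Bernoulli shift, $\delta_k=O(\log^{-\beta}k)$ | $\beta>1$ | $\beta<1$ |

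One series, obtained with $w(x)\sim\log^2x/(\log\log x)^3$, serves in the first two rows for all $\beta<2$. We do not settle the case $\beta=1$ in the last row. The examples are worst cases built from very high dimensional blocks, and all results concern the population filters.

## 4 Finite dimensional constructions

### 4.1 A vector with equal coefficients and large partial sums

**Proposition 4.1.** *Let $\ell\ge1$ and $J=\ell3^{\ell-1}$. There are an abelian group $G$ of order $L$, with $3^{\ell J}\le L\le3^{84\ell J}$, an orthonormal basis $\chi_1,\dots,\chi_L$ of $\mathbb C^G$ consisting of multiples of characters, and an integer $n\in[2L/3,L]$ with the following properties. Put $f=n^{-1/2}(\chi_1+\dots+\chi_n)$, and let $Q_r$ project onto the span of $\chi_1,\dots,\chi_r$. Then $|f|\le n^{-1/2}$ everywhere, and*
$$\max_r|Q_rf(z)|\ge\frac J{32\sqrt L}\quad\text{for at least }L/96\text{ points }z\in G. \tag{4.1}$$

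Note that $J\asymp\log L/\log\log L$. The proof borrows four standard devices: random linear zero tests (Razborov, 1987), determinantal representations of formulas (Valiant, 1979), randomization by invertible matrices (Ishai and Kushilevitz, 2000), and the character sum behind the construction of McFarland (1973).

*Proof.* Let $\mathbb F=\{-1,0,1\}$ be the field with three elements, and put $e(a)=\exp(2\pi ia/3)$. For a vector $a$ over $\mathbb F$, let $\operatorname{lead}(a)$ be its first nonzero entry, with $\operatorname{lead}(0)=1$.

*Step 1: approximating the leading entry.* Split $u\in\mathbb F^J$ into $3^{\ell-1}$ consecutive blocks $u^{(b)}$ of length $\ell$. Let $h_b(u)\in\mathbb F^\ell$ be a uniformly random linear function of the blocks preceding $u^{(b)}$, with $h_1=0$. Set
$$\gamma(u)=\prod_b\operatorname{lead}\big(h_b(u),u^{(b)}\big)\operatorname{lead}\big(h_b(u)\big).$$

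Suppose $b_0$ is the first nonzero block of $u$. The factors with $b<b_0$ equal $1$, and the factor with $b=b_0$ equals $\operatorname{lead}(u)$. A factor with $b>b_0$ equals $1$ unless $h_b(u)=0$, which has probability $3^{-\ell}$. Hence $\gamma(u)=\operatorname{lead}(u)$ with probability at least $2/3$.

Let $\mathcal U_j$ be the set of $u$ whose first nonzero entry is in position $j$. By averaging, we can fix the $h_b$ so that
$$\sum_{j=1}^J\frac1{|\mathcal U_j|}\sum_{u\in\mathcal U_j}\gamma(u)u_j\ge\frac J3, \tag{4.2}$$
where the signs are read as real numbers.

*Step 2: determinants.* Consider the square matrix with first column $(c_0,\dots,c_m)'$, remaining diagonal entries $1$, entries $-b_1,\dots,-b_m$ just above the diagonal, and zeros elsewhere. Row operations from the bottom show that its determinant is $c_0+b_1(c_1+b_2(\cdots+b_mc_m))$. Since
$$\operatorname{lead}(a_1,\dots,a_k)=a_1+(1-a_1)(1+a_1)\operatorname{lead}(a_2,\dots,a_k),$$
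the left side is a determinant of order $2k+1$ with entries affine in $a$.

Thus $\gamma(u)=\det A(u)$, where $A(u)$ is a tuple of $2\cdot3^{\ell-1}$ matrices with entries affine in $u$. Here $\det$ of a tuple is the product of the determinants. The orders $d_i$ of these matrices are $4\ell+1$ for half of them and $2\ell+1$ for the others. Each matrix is invertible for all $u$, and every $u_j$ occurs as an entry.

*Step 3: permutations which are affine in both directions.* Let $\mathcal M$ be the vector space of tuples of $(d_i+\ell)\times d_i$ matrices over $\mathbb F$. Let $\mathcal E\subset\mathcal M$ consist of the tuples whose members all have full column rank. One uniformly random matrix fails this with probability less than $3^{-\ell}/2$, so $|\mathcal E|\ge\frac23|\mathcal M|$.

The group $\prod_iGL_{d_i}(\mathbb F)$ acts freely on $\mathcal E$ by right multiplication. Fix a representative $o$ of each orbit. With a prime denoting transposition, define
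$$\alpha(og)=\det g,\qquad\pi_u(og)=o\,\big(A(u)g^{-1}\big)' .$$
Then $\pi_u$ is a permutation of $\mathcal E$, with inverse $\pi_u^{-1}(og)=o\,(g')^{-1}A(u)$, and
$$\alpha(v)\,\alpha(\pi_uv)=\gamma(u),\qquad v\in\mathcal E.$$
Both $\pi_u(v)$ and $\pi_u^{-1}(x)$ are affine in $u$, say
$$\pi_u(v)=a_0(v)+\sum_ju_ja_j(v),\qquad\pi_u^{-1}(x)=b_0(x)+\sum_ju_jb_j(x).$$
The second expression is injective in $u$, so $b_1(x),\dots,b_J(x)$ are linearly independent.

*Step 4: the basis.* Take $G=\mathcal M\times\mathcal M$ and $n=|\mathcal M||\mathcal E|$. The dimension of $G$ over $\mathbb F$ is
$$2\cdot3^{\ell-1}\big[(5\ell+1)(4\ell+1)+(3\ell+1)(2\ell+1)\big]\in[\ell J,84\ell J].$$
The first $n$ basis vectors are
$$\chi_{\xi,v}(x,y)=|\mathcal M|^{-1}\alpha(v)\,e\big(\xi\cdot a_0(v)\big)\,e(v\cdot y-\xi\cdot x),\qquad\xi\in\mathcal M,\ v\in\mathcal E.$$
Give $\chi_{\xi,v}$ the label $(\xi\cdot a_j(v))_{1\le j\le J}\in\mathbb F^J$. Write $k\prec k'$ if $k_j<k'_j$ at the last position where $k$ and $k'$ differ, with $-1<0<1$. List the $\chi_{\xi,v}$ by increasing label, followed by the remaining normalized characters.

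Let $f_k$ be the part of $f$ with label $k$. Summation over $\xi$ gives
$$\sum_ke(u\cdot k)f_k(x,y)=n^{-1/2}\sum_{v\in\mathcal E}\alpha(v)e(v\cdot y)\,1\{\pi_uv=x\}.$$
This vanishes for $x\notin\mathcal E$. For $x\in\mathcal E$ it equals
$$n^{-1/2}\alpha(x)\,e\big(b_0(x)\cdot y\big)\,\gamma(u)\,e(u\cdot\Lambda),\qquad\Lambda=(b_j(x)\cdot y)_{1\le j\le J}.$$
The case $u=0$ shows that $|f|\le n^{-1/2}$. For $x\in\mathcal E$, Fourier inversion in $u$ gives
$$\Big|\sum_{k\prec\Lambda}f_k(x,y)\Big|=n^{-1/2}|S(\Lambda)|,\qquad S(\Lambda)=3^{-J}\sum_{k\prec\Lambda}\sum_u\gamma(u)e\big(u\cdot(\Lambda-k)\big).$$

*Step 5: the size of $S$.* Group the $k$ by the last position $j$ where they differ from $\Lambda$, and sum over $k_1,\dots,k_{j-1}$. This gives
$$S(\Lambda)=\sum_{j=1}^J\ \sum_{k_j<\Lambda_j}3^{-(J-j+1)}\sum_{u:\,u_1=\dots=u_{j-1}=0}\gamma(u)\,e\big(u_j(\Lambda_j-k_j)\big).$$
In particular, $|S|\le2J$.

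Let $\Lambda$ be uniform on $\mathbb F^J$. The mean of $\sum_{k_j<\Lambda_j}e(u_j(\Lambda_j-k_j))$ is $(2e(u_j)+e(-u_j))/3$, whose imaginary part is $\sqrt3\,u_j/6$. Since $|\mathcal U_j|=2\cdot3^{J-j}$, (4.2) shows that the mean of $\operatorname{Im}S$ is at least $\sqrt3J/27>J/16$. Therefore $|S(\Lambda)|\ge J/32$ for a fraction at least $1/64$ of all $\Lambda$.

For each $x\in\mathcal E$, the map $y\mapsto\Lambda$ is linear and onto. So the inequality in (4.1) holds at no fewer than $n/64\ge L/96$ points. ∎

From now on we regard $\mathbb C^G$ as a real space of dimension $2L$. Let $\mathbf f=\omega f(\cdot-g)$, where $g$ and $\omega$ are independent and uniform on $G$ and on $\{\pm1,\pm i\}$. The $Q_r$ commute with translations. Hence $\mathbf f$ is a mean zero unit vector which always satisfies (4.1), and for every $z\in G$,
$$\mathrm{Cov}(\mathbf f)=\frac{Q_n}{2n}\le\frac IL,\qquad|\mathbf f(z)|^2\le\frac3{2L},\qquad\mathbb P\Big(\max_r|Q_r\mathbf f(z)|\ge\frac J{32\sqrt L}\Big)\ge\frac1{96}. \tag{4.3}$$
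Because the nonzero eigenvalues of $\mathrm{Cov}(\mathbf f)$ are equal, a small perturbation can put the principal components in the order we need.

### 4.2 Prescribing eigenvectors with one lag

For a symmetric matrix $K$ with simple eigenvalues, let $\Pi_r^K$ project onto its first $r$ eigenvectors, ordered by decreasing eigenvalue. The next lemma uses auxiliary coordinates to transmit distant interactions, in the manner of the perturbation gadgets of Kempe, Kitaev and Regev (2006).

**Lemma 4.2.** *Let $W=W_0\oplus\dots\oplus W_L$ be a Euclidean space with an arbitrary orthonormal basis $v_1,\dots,v_d$, and let $\epsilon>0$. There are a space $V=V_0\oplus\dots\oplus V_L$, with $V_j\supset W_j$ and $\dim V\le(L+2)d^2$, and operators $\Sigma,\Theta$ on $V$ such that:*

(a) *$\Sigma$ is block diagonal and positive definite, $2\Sigma$ dominates the projection onto $W$, $\|\Sigma\|_{\mathcal L}\le2$ and $\operatorname{tr}\Sigma\le2d$;*

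(b) *$\Theta V_{j-1}\subset V_j$ for $1\le j\le L$, $\Theta V_L=0$, and $\|\Theta\|_{\mathcal S}\le\epsilon$;*

(c) *$K=(I+\Theta)\Sigma(I+\Theta)^*$ has simple eigenvalues, and for $r\le d$ the projection $\Pi_r^K$ is within $\epsilon$, in operator norm, of the projection onto the span of $v_1,\dots,v_r$.*

*Proof.* Put $H=\sum_m(d-m)v_m\otimes v_m$, and choose an orthonormal basis of each $W_j$. For every pair of these basis vectors $a\in W_i$, $b\in W_j$ with $i<j$, adjoin new orthonormal vectors $e_0^{ab},\dots,e_L^{ab}$, placing $e_k^{ab}$ in $V_k$.

On each such chain, let $M$ be tridiagonal, with $\kappa$ on the diagonal and $\kappa^2$ next to it. For small $\kappa>0$ we have $0<M<I/2$. By the Neumann series, all entries $m_{ij}$ of $(I-M)^{-1}$ within a chain are positive. Define
$$\Gamma=\sum_{(a,b)}\Big(e_i^{ab}\otimes a+\frac{\langle Ha,b\rangle}{m_{ij}}\,e_j^{ab}\otimes b\Big),\qquad\Delta=H-\Gamma^*(I-M)^{-1}\Gamma .$$
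Then $\Gamma W_j\subset V_j$, and $\Delta$ is block diagonal by the choice of the coefficients. Hence
$$K_\tau=\begin{pmatrix}I+\tau^2\Delta&\tau\Gamma^*\\ \tau\Gamma&M\end{pmatrix},$$
written with respect to $W\oplus W^\perp$, is block tridiagonal with respect to the $V_j$.

For $\tilde v_m=(v_m,\tau(I-M)^{-1}\Gamma v_m)$, direct multiplication gives
$$K_\tau\tilde v_m=\big(1+\tau^2(d-m)\big)\tilde v_m+O(\tau^3),\qquad\tau\to0.$$
Exactly $d$ eigenvalues of $K_\tau$ tend to $1$, and the others stay below $1/2$. The first $d$ eigenvalues are therefore $1+\tau^2(d-m)+O(\tau^3)$. Their gaps are of order $\tau^2$, so their eigenvectors tend to $v_1,\dots,v_d$, up to sign.

A positive definite block tridiagonal matrix has a unique block Cholesky factorization $(I+\Theta)\Sigma(I+\Theta)^*$ of the required shape, and the factors are continuous in the matrix. For $K_0=I\oplus M$ they satisfy $\Theta=O(\kappa)$ and $\Sigma=I\oplus\kappa(I+O(\kappa))$.

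First fix $\kappa$ so that the inequalities in (a) and (b) are strict at $\tau=0$. Then take $\tau$ small. Finally, make all eigenvalues simple by an arbitrarily small change of the diagonal entries. This is possible because the discriminant is a nonzero polynomial in those entries. ∎

### 4.3 Assembling a periodic series

A *block* consists of a Euclidean space $V=V_0\oplus\dots\oplus V_L$ and a strictly stationary sequence of uncorrelated mean zero vectors $Z_s\in V$, whose covariance $K$ has simple positive eigenvalues. We write $R_j$ for the projection onto $V_j$. The *staggered series* of the block is $\sum_jR_jZ_{t-j}$.

**Lemma 4.3.** *Consider independent blocks indexed by $i\ge1$. Suppose that all eigenvalues of $K_{i+1}$ are smaller than those of $K_i$, and that*
$$\|K_i\|_{\mathcal L}\le C\rho_i^2/L_i,\qquad\operatorname{tr}K_i\le C\rho_i^2,\qquad\sum_i\rho_i^2<\infty, \tag{4.4}$$
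$$\inf_i\mathbb P\Big(\max_{j,r}\|R_j\Pi_r^{K_i}Z^i_{-j}\|\ge i/100\Big)>0. \tag{4.5}$$
*Identify $\mathcal H$ with $\bigoplus_iV^i$, and let $\mu_1>\mu_2>\cdots$ list the eigenvalues of all the $K_i$. For every $T$ there are numbers $c_{i,s}\in[1,2]$, $T$-periodic in $s$, such that*
$$X_t=\bigoplus_i\sum_jc_{i,t-j}R_jZ^i_{t-j}$$
*is a regular $T$-PC series with $\nu_p\le4T\mu_p$. Almost surely, $\sup_p\|X_t^{(p)}\|=\infty$ for every $t$.*

*Proof.* Choose $c_{i,0},\dots,c_{i,T-1}$ distinct and so close to $1$ that $c_{i,s}^2\mu_p<\mu_{p-1}$ whenever $\mu_p$ belongs to block $i$ and $p>1$. These are finitely many conditions for each $i$.

The cycles of the series $\bigoplus_ic_{i,s}Z_s^i$ have a constant spectral density, with the simple eigenvalues $c_{i,s}^2\mu_p/(2\pi)$. The first $pT$ of them come from $\mu_1,\dots,\mu_p$.

Staggering is a unitary operator on $\ell^2(\mathbb Z;\mathcal H)$ which commutes with the shift and is a finite filter on each block. It therefore conjugates the spectral density by a unitary-valued function which is a trigonometric polynomial on each block. This proves the statements about eigenvalues, eigenfunctions and $\nu_p$. It also shows that, for $p=r+\sum_{i'<i}\dim V^{i'}$ with $r\le\dim V^i$, the $V_j^i$ component of $X_t^{(p)}$ is
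$$c_{i,t-j}\,R_j\Pi_r^{K_i}Z^i_{t-j}.$$
Unboundedness follows from (4.5), the independence of the blocks and the second Borel–Cantelli lemma.

For fixed $t$, the covariances $\mathrm{Cov}(X_{t+h},X_t)$ at different lags use disjoint submatrices $R_{j+h}K_iR_j$. By the Cauchy–Schwarz inequality, block $i$ contributes at most $4(2L_i+1)^{1/2}\|K_i\|_{\mathcal S}\le C\rho_i^2$ to the sum of their Hilbert–Schmidt norms. This gives (2.1).

Finally, the variance of a $V_j^1$ component is proportional to $c_{1,t-j}^2$, so the period is exactly $T$. ∎

## 5 Proofs of the results of Section 3

We use the classical dyadic bound. For vectors $d_1,\dots,d_n$ in a normed space,
$$\max_{m\le n}\Big\|\sum_{i\le m}d_i\Big\|^2\le(1+\log_2n)\sum_I\Big\|\sum_{i\in I}d_i\Big\|^2, \tag{5.1}$$
where $I$ runs over the dyadic intervals contained in $(0,n]$. These form at most $1+\log_2n$ families of disjoint intervals.

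**Proof of Theorem 3.1.** (a) Fix a cycle $x$ and choose an index $p(t)$ for each $t$. Let $p_1<\dots<p_n$ be the distinct values chosen, so that $n\le T$, and put $p_0=0$. The vectors $(P_{p_i}-P_{p_{i-1}})x$ are orthogonal in $\mathcal H^T$. Apply (5.1) to their $t$th coordinates, sum over $t$, and take the supremum over the choices of $p(t)$.

(b) Take $T=L$ from Proposition 4.1 and identify $G$ with $\{0,\dots,T-1\}$. Embed the real space $\mathbb C^T$ in $\mathcal H$. Let $\mathbf e$ be a uniformly chosen coordinate vector of $\mathbb C^T$, independent of $\mathbf f$.

Let $\bar Q_r$ be the projection on $\mathcal H^T$ which applies $Q_r$ in the time variable on $(\mathbb C^T)^G$ and vanishes on its orthogonal complement. Its real rank is $2rT$. Choose an orthonormal basis $(v_m)$ of $\mathcal H^T$ whose first $2rT$ elements span the range of $\bar Q_r$, for each $r\le L$. With independent random signs, put
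$$\mathbf u=\sum_m\pm2^{-m-2}v_m,\qquad\|\mathbf u\|\le1/4. \tag{5.2}$$

Let the cycles be independent copies of $\big(\tfrac12\sqrt T\,\mathbf f(t)\mathbf e\big)_{t\in G}+\mathbf u$. By (4.3), $\|X_t\|\le1$. The covariance of a cycle is a positive multiple of $\bar Q_n$ plus $\mathrm{Cov}(\mathbf u)$. Its eigenvectors are the $v_m$, with strictly decreasing eigenvalues. A smaller period would split a cycle into uncorrelated pieces with equal covariances and produce multiple eigenvalues. So the series is regular and $T$-PC, and $P_{2r}=\bar Q_r$.

By (4.1), $\sup_p\|X_t^{(p)}\|\ge J/64-1/4$ at $T/96$ or more time points of each cycle. ∎

The proof of Theorem 3.2 combines two known ideas. One is a dyadic splitting by $\ell^2$ mass, as in the variational Rademacher–Menshov theorem of Lewko and Lewko (2012). The other is a chaining bound of the kind used for random series of functions of bounded variation, cf. Pisier and Xu (1987). The additional point is that, by independence, the fine levels of the splitting contribute a convergent geometric series. Below, the $r_l$ are independent random signs.

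**Lemma 5.1.** *Let $f_l:\{0,\dots,n\}\to\mathbb H$ be finitely many functions with $f_l(0)=0$. Let $F$ be nondecreasing, with $F(0)=0$ and*
$$\sum_l\|f_l(q)-f_l(p)\|^2\le F(q)-F(p),\qquad p\le q.$$
*Put $V=F(n)$ and $\sigma^2=\max_p\sum_l\|f_l(p)\|^2\le V$. Then*
$$E\max_p\Big\|\sum_lr_lf_l(p)\Big\|^2\le C\sigma\sqrt V .$$

*Proof.* Assume $\sigma>0$. Put $Z_p=\sum_lr_lf_l(p)$ and $\epsilon_i=2^{-i}\sigma$. Let $p_i$ be the least index with the same value of $\lfloor F/\epsilon_i^2\rfloor$ as $p$. It takes at most $2V/\epsilon_i^2$ values, it determines $p_{i-1}$, and $Z_{p_i}=Z_p$ for large $i$.

In a Hilbert space, $E\|\sum r_lx_l\|^4\le3(\sum\|x_l\|^2)^2$. So the $L^4$ norms of $Z_{p_0}$ and $Z_{p_i}-Z_{p_{i-1}}$ are at most $C\epsilon_0$ and $C\epsilon_i$. Bounding the fourth power of each maximum by a sum, we obtain
$$\big(E\max_p\|Z_p\|^4\big)^{1/4}\le C\sum_{i\ge0}(V/\epsilon_i^2)^{1/4}\epsilon_i\le CV^{1/4}\sigma^{1/2}.\qquad∎$$

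**Proof of Theorem 3.2.** By scaling, take $a=1$. The series defining $W_s(p)$ converge in mean square, so it is enough to treat $p\le n$ and finitely many $l$. By symmetrization, we may replace $\xi_l$ by $r_l\xi_l$ at the cost of a factor $4$.

*Step 1: splitting into levels.* Fix $x\in\ell^2(\mathbb Z;\mathbb H)$. For $k\in\mathbb Z$, partition $\{0,\dots,n\}$ into intervals, called $k$-cells, according to the value of $\lfloor2^k\|P_px\|^2\rfloor$. Let $p_k$ be the least element of the $k$-cell of $p$, and put
$$\Delta_k(p;x)=(P_{p_k}-P_{p_{k-1}})x .$$
Then $P_px=\sum_k\Delta_k(p;x)$, with finitely many nonzero terms, and $\Delta_k=0$ if $2^k\|x\|^2<1$.

Each $(k-1)$-cell contains at most two $k$-cells. The function $\Delta_k$ vanishes on the first and is constant on the second. Its values on different $(k-1)$-cells are orthogonal. Hence
$$\Delta_k(\cdot\,;x)=\sum_I1_Iv_I,\qquad\|v_I\|^2\le2^{1-k},\qquad\sum_I\|v_I\|^2\le\|x\|^2, \tag{5.3}$$
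for some disjoint intervals $I$ not containing $0$.

Fix $s$, and apply this to $x=\xi_l$. Define
$$f_{lk}(p)=\Delta_k(p;\xi_l)_{s-lN},\qquad F_{lk}(p)=2\sum_I\|(v_I)_{s-lN}\|^2\sum_{j=1}^p|1_I(j)-1_I(j-1)|.$$
For $p\le q$, both $\|f_{lk}(q)-f_{lk}(p)\|^2$ and $\|f_{lk}(q)\|^2-\|f_{lk}(p)\|^2$ are at most $F_{lk}(q)-F_{lk}(p)$.

Put $V_{sk}=\sum_lF_{lk}(n)$. The $\xi_l$ have a common law, and the integers $s-lN$ with $0\le s<N$ are distinct. So (5.3) gives
$$\sum_{s=0}^{N-1}EV_{sk}\le4E\|\xi_0\|^2. \tag{5.4}$$

*Step 2: the levels $k\le0$.* The number $m(x)$ of such levels with $2^k\|x\|^2\ge1$ is at most $C\operatorname{Log}\|x\|$. Condition on the $\xi_l$, and apply Lemma 5.1 to the functions $\sum_{k\le0}f_{lk}$. By the Cauchy–Schwarz inequality we may use $F=\sum_lm(\xi_l)\sum_{k\le0}F_{lk}$. Summing as in (5.4), we obtain
$$\sum_sE\max_p\Big\|\sum_lr_l\sum_{k\le0}f_{lk}(p)\Big\|^2\le CE\big[m(\xi_0)^2\|\xi_0\|^2\big]. \tag{5.5}$$

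*Step 3: a level $k\ge1$.* Put $\delta=2^{1-k}$ and $\sigma_{sk}^2=\max_p\sum_l\|f_{lk}(p)\|^2$. By (5.3),
$$\|f_{lk}(p)\|^2\le\delta,\qquad\sum_lE\|f_{lk}(p)\|^2\le E\|\Delta_k(p;\xi_0)\|^2\le\delta .$$
Partition $\{0,\dots,n\}$ according to the value of $\lfloor\delta^{-1}\sum_lEF_{lk}(p)\rfloor$. This gives at most $1+EV_{sk}/\delta$ deterministic intervals $A$. For each of them, let
$$U_A=\sum_l\max_{p\in A}\|f_{lk}(p)\|^2 .$$

Comparison with the left endpoint of $A$ shows that $EU_A\le2\delta$. The summands of $U_A$ are independent and lie in $[0,\delta]$. Hence $EU_A^2\le(EU_A)^2+\delta EU_A\le6\delta^2$, and
$$E\sigma_{sk}^4\le\sum_AEU_A^2\le6\delta(1+EV_{sk}).$$
Lemma 5.1 and Hölder's inequality now give
$$E\max_p\Big\|\sum_lr_lf_{lk}(p)\Big\|^2\le C(E\sigma_{sk}^4)^{1/4}(EV_{sk})^{1/2}\le C2^{-k/4}(1+EV_{sk}).$$
By (5.4), the sum over $s$ is at most $C2^{-k/4}(N+E\|\xi_0\|^2)$. We add the levels by Minkowski's inequality and use (5.5). This proves (3.1).

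*Step 4: convergence.* Let $P_\infty$ be the strong limit of the $P_p$, and apply (3.1) to $(P_\infty-P_q)\xi_l$. By dominated convergence,
$$\limsup_{q\to\infty}E\sup_{p\ge q}\|W_s(p)-W_s(q)\|^2\le CNa^2 .$$
Since $a$ is arbitrary, $W_s(p)$ is almost surely a Cauchy sequence. ∎

**Proof of Theorem 3.3.** It is enough to prove that $\underline X_0^{(p)}$ converges almost surely. The same argument applies to each cycle, and mean square inversion identifies the limit.

Under Condition 3.1, (5.1) gives
$$E\max_{2^k<p\le2^{k+1}}\|\underline X_0^{(p)}-\underline X_0^{(2^k)}\|^2\le(k+1)^2\sum_{2^k<p\le2^{k+1}}\nu_p .$$
The right side is summable in $k$. So is $E\|\underline X_0-\underline X_0^{(2^k)}\|^2=\sum_{p>2^k}\nu_p$, and the claim follows.

For the other two conditions, observe that $W_s(p)$ is the output of the filter $P_p$ applied to $\sum_lB^{lN}\xi_l$. Indeed, a Fejér mean $A$ of $P_p$ produces $\sum_l(A\xi_l)_{s-lN}$. Its mean square distance from $W_s(p)$ is at most $E\|(A-P_p)\xi_0\|^2$, which tends to zero.

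Under Condition 3.2, we can therefore apply Theorem 3.2 with $N=1$ and $\xi_l=(\Psi_j\varepsilon_l)_{j\in\mathbb Z}$.

Assume now Condition 3.3, and let constants depend on the series. Put $k_i=2^{2^i}$ and
$$Y_s^i=E(\underline X_s\mid\varepsilon_{s-k_i},\dots,\varepsilon_{s+k_i}),\qquad D^0=Y^0,\qquad D^i=Y^i-Y^{i-1}.$$
The series $D^i$ is strictly stationary and $2k_i$-dependent. Cut it into segments of length $2k_i$. The even segments are iid, and so are the odd ones. Apply Theorem 3.2 to each family, with $N=4k_i$ and $a=1/k_i$. It shows that $(P_pD^i)_0$ converges almost surely. By stationarity it also gives
$$M_i^2:=E\sup_p\|(P_pD^i)_0\|^2\le Ck_i^{-1}E\big[\|\xi\|^2\operatorname{Log}^2(k_i\|\xi\|)\big]+Ck_i^{-2},$$
where $\xi$ is one segment. For $i\ge1$,
$$E\|\xi\|^2\le2k_i\delta_{k_{i-1}}^2,\qquad E\|\xi\|^{2+\eta}\le Ck_i^{1+\eta/2}.$$

Let $R=1+6/\eta$. On the event $\|\xi\|\le k_i^R$, the logarithm is at most $C2^i$. On its complement, the expression in square brackets is at most $Ck_i^{-R\eta/2}\|\xi\|^{2+\eta}$, whose mean is at most $Ck_i^{-2}$. Hence
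$$M_i\le C\big(2^i\delta_{k_{i-1}}+k_i^{-1}\big).$$
The $\delta_k$ are nonincreasing and $\sum_{k_{i-1}<k\le k_i}1/k\asymp2^i$. Condition 3.3 therefore gives $\sum_iM_i<\infty$.

For each $p$, the series $\sum_i(P_pD^i)_0$ converges in mean square to $\underline X_0^{(p)}$. We have shown that, almost surely, it converges uniformly in $p$ and each of its terms has a limit as $p\to\infty$. So its sum has a limit as well. ∎

In the two remaining proofs, block $i$ is built from Proposition 4.1 with $\ell=\ell_i$ and $\rho_i=i/J_i$. We identify $G$ with $\{1,\dots,L\}$. Each $\ell_i$ is chosen large after the earlier blocks have been fixed. By (4.4), this ensures the ordering of eigenvalues required in Lemma 4.3. We omit the index $i$ when describing one block.

**Proof of Theorem 3.4.** Let $W=\mathbb C^G\oplus\mathbb C^G$, of real dimension $4L$. Let $W_0$ be the first copy, and let $W_j$ be the $j$th complex coordinate of the second. Take $v_{2m-1}=(\chi_m,\chi_m)/\sqrt2$ and $v_{2m}=\sqrt{-1}\,v_{2m-1}$ for $m\le L$, and complete these vectors to an orthonormal basis. The projection onto the first $2r$ of them maps $(x,0)$ to $\frac12(Q_rx,Q_rx)$. Apply Lemma 4.2 with tolerance $1/L$.

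*The block.* Let $\beta_s$ be iid Bernoulli variables with mean $1/L$, and let $\mathbf f_s$ be copies of $\mathbf f$, all independent. Put
$$\zeta_s=\rho\sqrt L\,\beta_s(\mathbf f_s,0).$$
By (4.3) and Lemma 4.2(a), the operator $2\rho^2L^{-1}\Sigma-\mathrm{Cov}(\zeta_s)$ is nonnegative and block diagonal. Let $g_s$ be iid mean zero Gaussian vectors with this covariance, independent of the $\zeta_s$, and set
$$Z_s=(I+\Theta)(\zeta_s+g_s).$$
The $Z_s$ are iid with covariance $2\rho^2L^{-1}K$, so the first two bounds in (4.4) hold.

The vectors $R_jg_s$ are independent over all pairs $(j,s)$. Hence the vectors $\varepsilon_t=\zeta_t+\sum_jR_jg_{t-j}$ are iid. Since $R_j\Theta=\Theta R_{j-1}$, the staggered series equals $\varepsilon_t+\Theta\varepsilon_{t-1}$.

*Large reconstructions.* Fix $j\in\{1,\dots,L\}$. By (4.3) and Lemma 4.2(b),(c), with probability at least $1/(96L)$ there is an $r$ such that
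$$\|R_j\Pi_{2r}^K(I+\Theta)\zeta_{-j}\|\ge\rho\sqrt L\Big(\frac J{64\sqrt L}-\frac2L\Big)\ge\frac{\rho J}{100}.$$
Adding an independent symmetric vector does not decrease a norm, with probability at least $1/2$. Conditioning on $\zeta_{-j}$, we see that $\max_r\|R_j\Pi_r^KZ_{-j}\|\ge\rho J/100$ with probability at least $1/(192L)$. These $L$ events are independent. So (4.5) holds, with lower bound $1-e^{-1/192}$.

*Summability.* Since $J\asymp\log L/\log\log L$, we have $w(L^4)=o(J^2)$. Put $A_i=\rho_i\sqrt{L_i}$. We can choose the $\ell_i$ so that
$$\rho_i^2w(L_i^4)\le2^{-i},\qquad\sum_iL_i^{-1}\le\epsilon,\qquad A_{i+1}\ge2A_i,\qquad\sum_{i'\le i}\dim V^{i'}\le L_i^4 .$$
Lemma 4.3 gives a regular series with unbounded reconstructions. It has the required form, with $\varepsilon_t$ and $\Theta$ the direct sums over the blocks, and $D_t$ equal to $c_{i,t-j}$ on $V_j^i$. We have $\|\Theta\|_{\mathcal S}\le\epsilon$ and
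$$\sum_p\nu_pw(p)\le CT\sum_i\rho_i^2w(L_i^4)<\infty .$$

Finally, $\varepsilon_0=\sum_i\zeta_0^i+g$, where $g$ is Gaussian in $\mathcal H$. Almost surely only finitely many $\zeta_0^i$ are nonzero. If $i$ is the largest such index, their sum has norm at most $2A_i$. With $\Phi(x)=x^2w(x)$, this gives
$$E\Phi(\|\varepsilon_0\|)\le E\Phi(2\|g\|)+\sum_iL_i^{-1}\Phi(4A_i)\le E\Phi(2\|g\|)+16\sum_i\rho_i^2w(L_i^4)<\infty.\qquad∎$$

**Proof of Theorem 3.5.** Take $V=\mathbb C^G$, with $V_0=0$ and $V_j$ the $j$th complex coordinate. Let $\beta_s$ and $\mathbf f_s$ be as in the previous proof, and put
$$\kappa_s=\beta_s\prod_{h=1}^{L-1}(1-\beta_{s-h}).$$
Then $1/(eL)\le E\kappa_s\le1/L$, and at most one of any $L$ consecutive $\kappa_s$ is nonzero. Let $\mathbf u_s$ be independent copies of (5.2), formed with the real basis $\chi_1,\sqrt{-1}\chi_1,\chi_2,\sqrt{-1}\chi_2,\dots$ of $V$. Set
$$Z_s=\rho\sqrt L\,\kappa_s\mathbf f_s+\rho L^{-1/2}\mathbf u_s .$$

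The $Z_s$ are uncorrelated, because the $\mathbf f_s$ and $\mathbf u_s$ are centered and independent of each other and of the $\beta_s$. By (4.3), their covariance $K$ has simple positive eigenvalues, satisfies the first two bounds in (4.4), and has $\Pi_{2r}^K=Q_r$. The staggered series has norm at most $\rho\sqrt{3/2}+\rho/4\le2\rho$.

The $L$ events
$$\Big\{\kappa_{-j}=1,\ \max_r|Q_r\mathbf f_{-j}(j)|\ge\frac J{32\sqrt L}\Big\},\qquad1\le j\le L,$$
are disjoint, and their union has probability at least $1/(96e)$. On this union, $\max_{j,r}\|R_j\Pi_r^KZ_{-j}\|\ge\rho J/100$. So (4.5) holds.

Choose the $\ell_i$ so that
$$\rho_1\le1/8,\qquad\rho_{i+1}\le\rho_i/2,\qquad\rho_i\le(\log\log L_i)^2/\log L_i .$$
Lemma 4.3 gives a regular series with unbounded reconstructions, and $\|X_t\|^2\le16\sum_i\rho_i^2\le1$.

Let the innovation of a cycle collect all $(\beta_s^i,\mathbf f_s^i,\mathbf u_s^i)$ with $s$ in that cycle. Block $i$ of $\underline X_0$ depends only on the innovations of cycles $-2L_i,\dots,0$. Therefore
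$$\delta_k^2\le16T\sum_{i:\,2L_i>k}\rho_i^2=O\big((\log\log k)^4/\log^2k\big).\qquad∎$$
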